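# Estimating dilute signals in approximately known noise requires detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal that recurs at unknown locations in white Gaussian noise can be estimated even when none of its occurrences can be detected. We prove that, for dilute signals, this fails once the noise law is known only approximately.

Let the nominal noise be i.i.d. with any distribution, and allow a relative error $\alpha$ in its conditional law on each particle-sized window. Place the signals by a Poisson rule or a sequential exclusion rule, at a rate of at most $c\alpha$ per window. Then data generated from one signal distribution in nominal noise can be written as *any other* such signal field plus an independent admissible background. The total variation error is at most a constant times the expected number of occurrences, of either kind, that are detectable with odds $c\alpha$. The constants depend only on the dimension of the data. Conversely, if many occurrences are detectable with odds of order $\alpha$, counting detections separates the signal from pure noise.

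For Laplace, logistic and Student noise, weak dilute signals are therefore unidentifiable at every sample size. For Gaussian noise of variance $\sigma^2$, consider well-separated bounded signals of norm at least $r$ and density at least $p_0$. Confidence sets that are valid for all backgrounds begin to shrink at $\log N\sim\sigma^2\log^2(1/p_0)/(2r^2)$, where $N$ is the size of the data, $\sigma\to\infty$ and then $p_0\to0$. This is where the first detectable occurrence appears.

## 1 Introduction

We study the estimation of signals that occur many times, at unknown random locations, in one large measurement. The measurement also contains a background that is independent of the signals. The leading example is cryo-electron microscopy (cryo-EM), where the signals are projections of a molecule and the background comes from the ice and the detector. The model is stated in Section 2.

Henderson [9] argued that a molecule that is too small to be located and aligned cannot be reconstructed. Bendory [3] and Bendory, Boumal, Leeb, Levin and Singer [4, 5] showed that estimation does not need detection when the background is white Gaussian noise. The autocorrelations of the data then reveal those of the signals, and data of size proportional to $\sigma^6$ suffice for a single well-separated signal. A real background, however, follows no model exactly, and structured backgrounds are left open in [3]. We ask whether estimation below the detection limit survives a small error in the noise model.

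For dilute signals it does not. Our main result, Theorem 3.1, says that *i.i.d. noise contains every undetectable dilute signal as an independent summand*, up to a small total variation error. Moreover, the other summand is only a slight perturbation of the noise. Hence a micrograph of one undetectable molecule, in perfectly ideal noise, is equally a micrograph of any other undetectable molecule in almost ideal noise. A procedure that allows for this possibility can exclude none of them. The bound is non-asymptotic, and its constants do not depend on the noise law, the signal size or the signal distribution. It therefore covers heterogeneous mixtures, random rotations and tomographic projections. Proposition 3.3 gives a converse in the same generality, for testing against pure noise.

Section 4 derives the consequences for the sample complexity. With Laplace noise, no amount of data helps. With Gaussian noise, well-separated bounded signals can eventually be estimated, with a guarantee that assumes nothing about the background. The data size needed is exponential in $\sigma^2$, and at low density we determine the exponent. It agrees with the waiting time for the first occurrence that a matched filter can pick.

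## 2 Model

The data are indexed by the discrete torus $\mathbb T=(\mathbb Z/mD\mathbb Z)^d$, with $m\ge3$. It has $N$ pixels and is divided into $n=m^d$ *blocks* of side $D$. Distances between pixels are measured in the maximum norm. A signal is a vector $x\in\mathbb R^W$, where $W=\{0,\dots,L-1\}^d$ and $L\le D$.

A *signal model* $\theta$ consists of a probability distribution $\mu$ on $\mathbb R^W$, a rate $\gamma\ge0$ and a placement rule. Each block receives an independent Poisson number of *proposals*, with mean $\gamma$. A proposal is an independent draw from $\mu$, shifted to a uniformly random pixel of the block and padded with zeros. We allow two rules.

- The *Poisson rule* keeps all proposals, so occurrences may overlap.
- The *sequential rule* inspects the proposals in random order. It keeps one if its location is at distance at least $D$ from all those kept before.

The sum of the kept proposals is denoted by $u_\theta$. The sequential rule with $D=L$ is the generative model of [3], halted after a Poisson number of draws. With $D=2L-1$ it satisfies the separation condition of [4]. A mixture of $K$ signals corresponds to a distribution $\mu$ with $K$ atoms. In cryo-EM, $\mu$ is the law of the sampled projection of a randomly rotated molecule.

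The data are
$$y=u_\theta+b,\qquad b\text{ independent of }u_\theta. \tag{2.1}$$
The *nominal noise* $\varepsilon$ has i.i.d. entries with an arbitrary distribution. We say that $b$ is *$\alpha$-close* to $\varepsilon$ if the following holds for every cube $V$ of side $2D$: conditionally on the entries of $b$ outside $V$, the law of $b_V$ has a density between $1-\alpha$ and $1+\alpha$ with respect to the law of $\varepsilon_V$.

The guarantees for (2.1) in [1, 2, 4] assume white Gaussian noise, and those in [11] assume stationary Gaussian noise. Gassiat, Le Corff and Lehéricy [8] showed that deconvolution is possible with an unknown noise law, provided that the noise splits into two exactly independent groups of coordinates. An $\alpha$-close background need not split in this way.

The closest negative result is the "SNR wall" of Tandra and Sahai [16]: a weak signal can be absorbed into an uncertain noise, so its presence cannot be confirmed. In our model, absorption is the remark that $u_\theta+u_{\theta'}+\varepsilon$ has two explanations. This confuses two signals that are both really present, and it leaves open the possibility of a short list of candidates. Our question is the opposite one: can a signal that is *absent* be ruled out? To show that it cannot, one has to remove an independent summand from the noise. This is a factorization problem for probability laws [10]. For Gaussian noise it has no exact solution, by Cramér's theorem.

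It remains to quantify detection. A proposal $X$ from a block $B$ is supported on the *window* $B^+=B+W$. A *picker* is a Borel set $E\subset\mathbb R^{B^+}$, which may depend on $\theta$ and on the noise law. It reports an occurrence when the window of the data falls in $E$. We reward a true pick by $1$ and charge $\eta$ for a false one. The *yield* is the best total score,
$$Y_\theta(\eta)=n\max_E\big[\gamma\Pr\{(\varepsilon+X)_{B^+}\in E\}-\eta\Pr\{\varepsilon_{B^+}\in E\}\big]. \tag{2.2}$$
The best picker reports when the *odds* $\gamma\Lambda$ exceed $\eta$, where $\Lambda$ is the likelihood ratio of $\varepsilon+X$ to $\varepsilon$. Therefore
$$\tfrac12\,n\gamma\Pr\{\gamma\Lambda(\varepsilon+X)>2\eta\}\le Y_\theta(\eta)\le n\gamma\Pr\{\gamma\Lambda(\varepsilon+X)>\eta\}.$$
Up to these factors of two, the yield is the expected number of proposals in the whole measurement that are detectable with odds $\eta$.

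## 3 Deconvolution analysis

We first show that undetectable signals can be exchanged for one another, and then that detectable ones cannot be hidden in pure noise. In this section $c,C>0$ depend only on $d$, and $\mathrm{TV}$ is the total variation distance between laws.

**Theorem 3.1.** *Let $0<\alpha\le1/2$, and let $\theta_0,\theta$ be signal models with rates at most $c\alpha$. There is a stationary background $b$, $\alpha$-close to $\varepsilon$ and independent of $u_\theta$, such that*
$$\mathrm{TV}\big(u_\theta+b,\;u_{\theta_0}+\varepsilon\big)\le C\big(Y_\theta(c\alpha)+Y_{\theta_0}(c\alpha)\big). \tag{3.1}$$

*Proof.* See Appendix A. □

If $\theta_0$ has rate zero, the theorem decomposes pure noise. The difficulty is positivity. The natural candidate for the law of $b$ is the law of the data deconvolved by the law of $u_\theta$. The deconvolution kernel is a signed measure whose total variation can be exponential in $n$. We expand it into local terms and measure them in a norm built from the yield. Each term then splits into a small bounded part and a rare part. The bounded parts add up to a positive density, and the rare parts account for the error.

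The data law in (3.1) is the same for every $\theta$. This gives the following consequence.

**Corollary 3.2.** *Let $\mathcal T$ be a family of signal models with rates at most $c\alpha$. Suppose that a procedure returns a set $\mathcal C(y)\subset\mathcal T$ with*
$$\Pr\{\theta\in\mathcal C(u_\theta+b)\}\ge0.95$$
*for every $\theta\in\mathcal T$ and every independent stationary $\alpha$-close $b$. If $Y_\theta(c\alpha)\le1/(40C)$ for all $\theta\in\mathcal T$, then*
$$\Pr\{\theta\in\mathcal C(u_{\theta_0}+\varepsilon)\}\ge0.9\qquad\text{for all }\theta_0,\theta\in\mathcal T.$$

*Proof.* Apply the guarantee to the background of Theorem 3.1. The right-hand side of (3.1) is at most $0.05$. □

Thus the output contains, on average, at least 90% of any finite set of candidates. Point estimators and list estimators with an error guarantee are special cases, in which $\mathcal C$ is a union of balls. Note that the failure occurs on data whose noise is exactly nominal.

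The next result shows that the yield is the right quantity in (3.1), for every noise law.

**Proposition 3.3.** *Let $0<\alpha\le1/2$ and $\gamma\le3^{-d}\alpha$, and suppose that $Y_\theta(16\alpha)>0$. For every independent $\alpha$-close background $b$,*
$$\mathrm{TV}(u_\theta+b,\;\varepsilon)\ge1-\frac{64\cdot5^d}{\alpha\,Y_\theta(16\alpha)}.$$
*A single test, which counts picks, achieves this bound for all such $b$.*

*Proof.* Let $E$ attain the maximum in (2.2) for $\eta=16\alpha$. Let $q_1$ and $q_0$ be the two probabilities there, and put $s=\gamma q_1/8$. Then $s\ge2\alpha q_0$ and $8ns\ge Y_\theta(16\alpha)$.

Choose $n'=\lfloor m/3\rfloor^d\ge5^{-d}n$ blocks whose neighborhoods of $3^d$ blocks are disjoint, and count the picks in their windows. Under pure noise the count is $\mathrm{Bin}(n',q_0)$.

Now let $y=u_\theta+b$. Call a chosen block $B$ *simple* if its neighborhood holds no proposal, or holds exactly one proposal and that proposal is in $B$. Such a proposal is kept by both rules. For simple $B$ put
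$$\pi_B=(1-\alpha)\Pr\{(u_\theta+\varepsilon)_{B^+}\in E\mid u_\theta\},$$
and put $\pi_B=0$ otherwise. Condition on all proposals and their order, and reveal the chosen windows one at a time. By $\alpha$-closeness, $B$ is picked with conditional probability at least $\pi_B$. The $\pi_B$ are independent, with mean
$$(1-\alpha)e^{-3^d\gamma}(q_0+\gamma q_1)\ge(1-2\alpha)q_0+\gamma q_1/4\ge q_0+s.$$
So the count stochastically dominates $\mathrm{Bin}(n',q_0+s)$. Threshold it at $n'(q_0+s/2)$. By Chebyshev's inequality, the two error probabilities sum to at most
$$\frac{8(q_0+s)}{n's^2}\le\frac{8}{\alpha n's}\le\frac{64\cdot5^d}{\alpha\,Y_\theta(16\alpha)}.\qquad\square$$

## 4 Sample complexity

### 4.1 Exponential and heavier tails

Suppose that each noise entry has a positive density $q$ such that $\log q$ is $(1/\sigma)$-Lipschitz. This holds for the Laplace and logistic laws of scale $\sigma$. It also holds for every Student law, with $\sigma$ proportional to its scale.

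**Proposition 4.1.** *For such noise, suppose that $\theta_0$ and $\theta$ both satisfy*
$$\gamma\int e^{\|x\|_1/\sigma}\,d\mu(x)\le c\alpha.$$
*Then for every $N$ there is an independent stationary $\alpha$-close $b$ such that $u_\theta+b$ and $u_{\theta_0}+\varepsilon$ have exactly the same law.*

*Proof.* We have $\Lambda\le\int e^{\|x\|_1/\sigma}d\mu(x)$, so both yields in (3.1) vanish. □

In this range neither the signals nor the number of their occurrences can be identified. By contrast, the autocorrelation identities of [3, 4] hold for any symmetric i.i.d. noise with finite moments. They recover a single well-separated signal when the noise is exactly Laplace.

For Laplace noise and a single signal, the condition has the right form. The likelihood ratio at one location equals $e^{\|x\|_1/\sigma}$ with positive probability. So if $\gamma D^{-d}e^{\|x\|_1/\sigma}>16\alpha$, the yield in Proposition 3.3 grows linearly with $n$.

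### 4.2 Gaussian noise

From now on $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and $\|x\|$ is the Euclidean norm.

**Proposition 4.2.** *Put $\rho=r^2/\sigma^2$ and $\ell=\log(\eta/\gamma)$, and suppose that $\ell\ge\rho/2$. If all signals have norm at most $r$, then*
$$Y_\theta(\eta)\le n\eta\exp\Big(-\frac{(\ell+\rho/2)^2}{2\rho}\Big). \tag{4.1}$$
*For a single signal of norm $r$, with $\ell'=\ell+\log(2D^d)$,*
$$Y_\theta(\eta)\ge n\eta\Pr\big\{\mathcal N(0,1)\ge(\ell'+\rho/2)/\sqrt\rho\big\}.$$

*Proof.* For $k\ge1$ we have $(t-1)_+\le t^k$, and Jensen's inequality gives $\mathbb E\Lambda(\varepsilon)^k\le e^{k(k-1)\rho/2}$. Hence
$$Y_\theta(\eta)=n\eta\,\mathbb E\big(e^{-\ell}\Lambda(\varepsilon)-1\big)_+\le n\eta\,e^{-k\ell+k(k-1)\rho/2}.$$
Take $k=\ell/\rho+1/2$. For the lower bound, let $E$ be the event that the likelihood ratio at one fixed location is at least $e^{\ell'}$. The first term in (2.2) is then at least twice the second. Under pure noise the log-likelihood ratio is $\mathcal N(-\rho/2,\rho)$, which gives the probability of $E$. □

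So the first detectable occurrence appears at a data size that is exponential in $\sigma^2$. We now show that estimation becomes possible at that size, even if all backgrounds must be allowed for.

Fix $d$, $L$, $D\ge4L-1$ and $0<r\le r'$, and use the sequential rule. We describe a model by $\theta=(p,\mu)$, where $p$ is the expected number of kept proposals per pixel. Let $\Theta$ be the set of pairs with $p_0\le p\le D^{-d}$ and with $\mu$ supported on $\{r\le\|x\|\le r'\}$. For $t\in\mathbb C^W$ define
$$G_\theta(t)=p\sum_{j\in\mathbb Z^d}\int\Big(e^{\sum_{i\in W}t_ix[i-j]}-1\Big)d\mu(x),\qquad \operatorname{dist}(\theta,\theta')=\sup_{\|t\|_\infty\le1}|G_\theta(t)-G_{\theta'}(t)|.$$
The derivatives of $G_\theta$ at zero are the mixed autocorrelations of all orders.

The function $G_\theta$ determines $p$, and it determines $\mu$ up to shifts of the individual signals. Indeed, it determines the law of a window $(u_\theta)_W$. A nonzero pattern in that window is either a whole signal or a cropped copy of a signal with a strictly larger bounding box. Downward induction on the box therefore recovers $p\mu$ up to shifts.

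Call a confidence set $\mathcal C(y)\subset\Theta$ *valid* if $\Pr\{\theta\in\mathcal C(u_\theta+b)\}\ge0.95$ for every sequential model with parameter $\theta\in\Theta$ and every $b\in\mathbb R^{\mathbb T}$. The same bound then holds for every independent random background.

**Theorem 4.3.** *Let $0<\lambda<1$, and fix $p_0$ small enough in terms of $\lambda,d,L,D,r,r'$. Put*
$$H=\frac{\sigma^2\log^2(1/p_0)}{2r^2}.$$
*Let $y=u_{\theta_0}+\varepsilon$ with $\theta_0\in\Theta$ fixed, and let $\sigma\to\infty$.*

1. *Suppose that $\log N\le(1-\lambda)H$. Then every valid confidence set contains any given $(p_0,\mu)$, with $\mu$ supported on $\{\|x\|=r\}$, with probability at least $0.95-o(1)$.*
2. *There is a valid confidence set, which does not use $\sigma$, such that $\sup_{\theta\in\mathcal C(y)}\operatorname{dist}(\theta,\theta_0)\to0$ in probability whenever $\log N\ge(1+\lambda)H$.*

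*Proof.* The density $p$ is continuous in $\gamma$, vanishes at $\gamma=0$, and is at least $\gamma e^{-3^d\gamma}D^{-d}$. So $p=p_0$ for some $\gamma\le2D^dp_0$.

Apply Theorem 3.1 with $\alpha=1/2$ to $\theta=(p_0,\mu)$ and the model of rate zero. In (4.1) we have $\ell\ge\log(1/p_0)-O(1)$. For small $p_0$ the yield is therefore at most $Ne^{-(1-\lambda/2)H}=o(1)$. Hence $u_\theta+(b+u_{\theta_0})$ is within $o(1)$ of $y$ in total variation, and validity gives part 1.

Part 2 is proved in Appendix B. □

## 5 Conclusion

For dilute signals, estimation without detection depends on accurate knowledge of the noise. If the local noise law is uncertain by a relative error $\alpha$, a procedure cannot exclude wrong signals until occurrences become detectable with odds of order $\alpha$. In this sense Henderson's limit returns. For cryo-EM without particle picking, the noise must be calibrated, or structurally constrained, well enough to exclude the backgrounds of Theorem 3.1.

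The results have three limitations. The constant $c$ is small and has not been optimized, so we make no numerical claim about densely packed micrographs. The nominal noise is additive and i.i.d. The confidence set of Theorem 4.3 needs about twice the usual separation, and we do not claim that it can be computed efficiently.

## A Proof of Theorem 3.1

Let $\mathcal B$ be the set of blocks. Two blocks are adjacent if they touch, including at a corner. Put $\Delta=3^d$ and $\kappa_0=1/(4\Delta^2)$.

For $S\subset\mathcal B$, let $\bar S$ be the set of blocks in or adjacent to $S$, and let $S^+=\bigcup_{B\in S}B^+$. Call $S$ and $S'$ *distant* if $S'\cap\bar S=\emptyset$. In that case their windows are disjoint and their proposals never conflict. A family $(w_S)$ is *multiplicative* if $w_\emptyset=1$ and $w_{S\cup S'}=w_Sw_{S'}$ for distant $S,S'$.

Walking around a spanning tree shows that at most $\Delta^{2(k-1)}$ connected sets of size $k$ contain a given block $B$. Hence, for $\kappa\le\kappa_0$,
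$$\sum_{P\ni B,\ P\text{ connected}}(2\kappa)^{|P|}\le\frac{2\kappa}{1-2\Delta^2\kappa}\le4\kappa. \tag{A.1}$$
The following lemma is Dobrushin's induction for polymer models [6, 14], written for a Banach algebra.

**Lemma A.1.** *Let $(w_S)$ be a multiplicative family in a commutative unital Banach algebra, with $\|w_S\|\le\kappa^{|S|}$ and $\kappa\le\kappa_0$. Put $F(R)=\sum_{S\subset R}w_S$. Then every $F(R)$ is invertible, and*
$$\|F(R)F(R\setminus\{B\})^{-1}-1\|\le4\kappa\qquad(B\in R).$$

*Proof.* We use induction on $|R|$. Sorting the sets $S$ by the connected component that contains $B$ gives
$$F(R)=F(R\setminus\{B\})+\sum_{B\in P\subset R,\ P\text{ connected}}w_P\,F(R\setminus\bar P).$$
The set $R\setminus\bar P$ is obtained from $R\setminus\{B\}$ by removing at most $\Delta|P|$ blocks. Since $4\kappa\le1/(2\Delta)$, the induction hypothesis gives
$$\|F(R\setminus\bar P)F(R\setminus\{B\})^{-1}\|\le\big(1-\tfrac1{2\Delta}\big)^{-\Delta|P|}\le2^{|P|}.$$
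Now apply (A.1). Invertibility follows because $4\kappa<1$. □

Put $\eta=c\alpha$ and $\kappa=24\eta/\kappa_0=96\Delta^2\eta$. Take $c$ small enough that $\kappa\le\kappa_0$. Let $Y$ be the larger of the two yields at $\eta$. Since the rates are at most $\eta$, we have $Y\le n\eta$. Set $\delta=Y/(n\eta)$ if $Y>0$. If $Y=0$, let $\delta\in(0,1]$ be arbitrary.

**A norm adapted to detection.** Let $Q$ be the law of $\varepsilon$. For a finite complex measure $M$ on $\mathbb R^{\mathbb T}$, write $|M|_1$ for the total mass of $|M|$. Define
$$\|M\|=\inf\big\{a+|\omega|_1/\delta:\ |M|*Q\le aQ+\omega,\ \ a\ge0,\ \ \omega\text{ a positive measure}\big\}.$$
This is a norm that is monotone in $|M|$, and $|M|_1\le\|M\|\le|M|_1/\delta$. So it is complete, and the point mass at zero, written $1$, has norm one.

It is also submultiplicative, by the argument known as group privacy [7]. If $|M_i|*Q\le a_iQ+\omega_i$ for $i=1,2$, then
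$$|M_1*M_2|*Q\le a_1a_2Q+a_2\omega_1+|M_1|*\omega_2.$$
The cost of this bound is
$$a_2\big(a_1+|\omega_1|_1/\delta\big)+|M_1|_1|\omega_2|_1/\delta\le\big(a_1+|\omega_1|_1/\delta\big)\big(a_2+|\omega_2|_1/\delta\big).$$
We thus have a commutative Banach algebra under convolution. Products and inverses of measures are taken in this algebra.

Let $\nu_B$ be the law of a proposal of $\theta$ from the block $B$. The positive part of $\gamma\nu_B*Q-\eta Q$ has mass $Y_\theta(\eta)/n\le\eta\delta$. Therefore
$$\|\gamma\nu_B\|\le2\eta. \tag{A.2}$$

**A local expansion of the deconvolution.** Define the measures
$$U_S(\cdot)=e^{\gamma n}\Pr\{u_\theta\in\cdot\,,\text{ and the set of blocks holding a proposal is }S\}.$$
Under both placement rules this family is multiplicative, and $U_S$ is carried by vectors supported on $S^+$. The field $u_\theta$ is the sum of some subset of the proposals. Summing over all subsets gives
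$$U_S\le\prod_{B\in S}\ \sum_{k\ge1}\frac{\gamma^k}{k!}(1+\nu_B)^k.$$
By (A.2), $\|U_S\|\le(e^{3\eta}-1)^{|S|}\le(4\eta)^{|S|}$. The same holds for the measures $U^0_S$ defined from $\theta_0$.

For complex numbers $z_B$ with $|z_B|\le\kappa_0/(4\eta)$, put
$$U_z(R)=\sum_{S\subset R}\Big(\prod_{B\in S}z_B\Big)U_S,\qquad M_S(z)=\sum_{R\subset S}(-1)^{|S\setminus R|}\,U_z(R)^{-1}U^0_z(R),$$
where $U^0_z$ is defined like $U_z$. By Lemma A.1, the inverses exist and
$$\|U_z(R)^{-1}U_z^0(R)\|\le\Big(\frac{1+4\kappa_0}{1-4\kappa_0}\Big)^{|R|}\le2^{|R|}.$$
So $M_S(z)$ is holomorphic in $z$, with norm at most $3^{|S|}$.

If $z_B=0$ for some $B\in S$, the terms of $M_S(z)$ cancel in pairs. Hence, when all the $z_B$ are equal, $M_S(z)$ vanishes at the origin to order at least $|S|$. By the Schwarz lemma, $M_S:=M_S(1,\dots,1)$ satisfies
$$\|M_S\|\le(12\eta/\kappa_0)^{|S|}=(\kappa/2)^{|S|}. \tag{A.3}$$

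The $M_S$ are real. They are multiplicative, because $U_z(R)$ and $U_z^0(R)$ factor over distant sets. Moreover, $M_S$ is carried by vectors supported on $S^+$. To see this, note that projection onto those coordinates is an algebra homomorphism. It fixes $U_z(R)$ and $U_z^0(R)$ for $R\subset S$, and so it also fixes their inverses.

Let $\gamma_0$ be the rate of $\theta_0$, and define the signed measure
$$\beta_0=e^{(\gamma-\gamma_0)n}\sum_{S\subset\mathcal B}M_S*Q.$$
By Möbius inversion, $\sum_SM_S=U_1(\mathcal B)^{-1}U_1^0(\mathcal B)$. Therefore
$$\mathrm{Law}(u_\theta)*\beta_0=\mathrm{Law}(u_{\theta_0}+\varepsilon). \tag{A.4}$$
In particular, $\beta_0(\mathbb R^{\mathbb T})=1$.

**The signed measure is nearly positive.** Let $P$ be nonempty and connected, and let $Q_P$ be the law of $\varepsilon$ on $P^+$. By (A.3) and projection onto $P^+$,
$$|M_P*Q_P|\le\kappa^{|P|}Q_P+\omega_P,\qquad|\omega_P|_1\le\delta\kappa^{|P|}.$$
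Clip the density of the absolutely continuous part of $M_P*Q_P$ at $\pm\kappa^{|P|}$. This gives a real function $f_P$ and a signed measure $h_P$ with
$$M_P*Q_P=f_P\,Q_P+h_P,\qquad\sup|f_P|\le\kappa^{|P|},\qquad|h_P|_1\le\delta\kappa^{|P|}. \tag{A.5}$$

For $v\in\mathbb R^{\mathbb T}$ put
$$F_v(R)=\sum_{S\subset R}\ \prod_{P\text{ component of }S}f_P(v_{P^+}).$$
This depends only on the entries of $v$ in $R^+$. Lemma A.1 over the reals shows that, for every $v$,
$$F_v(R)>0,\qquad F_v(\mathcal B\setminus\bar S)\le2^{|S|}F_v(\mathcal B). \tag{A.6}$$

Since $Q$ is a product measure, $M_S*Q$ is the tensor product of the measures $M_P*Q_P$, over the components of $S$, with the noise law on the other pixels. Insert (A.5), expand, and group the terms by the union of the components that contribute an $h_P$. We obtain
$$\beta_0=e^{(\gamma-\gamma_0)n}\sum_{S\subset\mathcal B}\Big(\bigotimes_{P\text{ component of }S}h_P\Big)\otimes\Big(F_v(\mathcal B\setminus\bar S)\,Q^{S}(dv)\Big),$$
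where $Q^S$ is the noise law outside $S^+$.

The term $S=\emptyset$ is a positive measure. Write it as $Z\beta$, where $Z>0$ and $\beta$ is the probability measure proportional to $F_v(\mathcal B)Q(dv)$. By (A.5) and (A.6), the term indexed by $S$ has total mass at most $Z\prod_P\delta(2\kappa)^{|P|}$ in absolute value. Summing over $S\ne\emptyset$ and using (A.1),
$$|\beta_0/Z-\beta|_1\le\prod_{P\text{ connected}}\big(1+\delta(2\kappa)^{|P|}\big)-1\le e^{4\kappa\delta n}-1=:\xi. \tag{A.7}$$
Comparing total masses gives $|1/Z-1|\le\xi$.

Let $b$ have law $\beta$. Convolving (A.7) with the law of $u_\theta$ and using (A.4), we get
$$\mathrm{TV}(u_\theta+b,\;u_{\theta_0}+\varepsilon)\le\min(1,\xi)\le8\kappa\delta n.$$
If $Y>0$, the right-hand side equals $768\Delta^2Y$, which proves (3.1).

**The background is admissible.** A cube $V$ of side $2D$ meets the windows of at most $4^d$ blocks. Let $R$ be the set of all other blocks. Then $F_v(R)$ does not depend on $v_V$, and Lemma A.1 gives
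$$(1-4\kappa)^{4^d}\le F_v(\mathcal B)/F_v(R)\le(1+4\kappa)^{4^d}.$$
So the conditional density of $b_V$ lies between $\big(\frac{1-4\kappa}{1+4\kappa}\big)^{4^d}$ and its reciprocal. Since $\kappa=96\Delta^2c\alpha$, this range is inside $[1-\alpha,1+\alpha]$ for small $c$.

In terms of marginals, $\alpha$-closeness says that
$$(1-\alpha)\,\mathrm{Law}(\varepsilon_V)\otimes\beta_{V^c}\le\beta\le(1+\alpha)\,\mathrm{Law}(\varepsilon_V)\otimes\beta_{V^c}.$$
These inequalities are preserved by mixtures and by limits in total variation. If $Y=0$, let $\delta\to0$. The measure $\beta_0$ does not depend on $\delta$, and (A.7) shows that $\beta\to\beta_0$. So $\beta_0$ is itself an $\alpha$-close probability measure, and we use it as the law of $b$.

Finally, shift $b$ by a uniformly random element of $\mathbb T$. It becomes stationary and remains $\alpha$-close. The distance in (3.1) does not increase, because the other laws involved are stationary. □

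## B Proof of Theorem 4.3, part 2

We test a candidate $\theta$ at the complex zeros of the Laplace transform of $u_\theta$, which no independent background can remove. The use of such zeros in factorization and deconvolution is classical; see [8, 10].

Choose $0<\nu<1$ with $(1+5\nu)(1+2\nu)^2\le1+\lambda$. Let
$$\Omega=W\cup\{-Le_1,\ (2L-1)e_1\},$$
where $e_1$ is the first coordinate vector. No occurrence meets two of the three parts of $\Omega$. Since $D\ge4L-1$, at most one occurrence meets $\Omega$. Hence, for $\zeta=(t,z,w)\in\mathbb C^\Omega$,
$$\Phi_\theta(\zeta):=\mathbb E\,e^{\zeta\cdot(u_\theta)_\Omega}=1+G_\theta(t)+g_\theta(z)+g_\theta(w), \tag{B.1}$$
where $g_\theta$ is the restriction of $G_\theta$ to one coordinate. The right-hand side defines $\Phi_\theta$ on all of $\Theta$. The set $\Theta$ is compact in the weak topology, and $\Phi_\theta$ depends continuously on $\theta$, uniformly on bounded sets. Put
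$$a=\frac{(1+2\nu)\log(1/p_0)}{r},\qquad\mathcal Z=\{\zeta\in\mathbb C^\Omega:\ \|\operatorname{Re}\zeta\|<a,\ \|\operatorname{Im}\zeta\|<\nu a\}.$$

**Lemma B.1.** *If $p_0$ is small enough, every $\Phi_\theta$ with $\theta\in\Theta$ has a zero in $\mathcal Z$. If $G_\theta\ne G_{\theta_0}$, it has one at which $\Phi_{\theta_0}\neq0$.*

*Proof.* Put $r_1=r/(1+\nu)$. A finite covering of the sphere gives a unit vector $e$ with $\mu\{e\cdot x\ge r_1\}\ge c_1$, where $c_1>0$ depends only on $\nu,L,d$. Let $T$ be the real random variable with Laplace transform $s\mapsto1+G_\theta(se)$. Then
$$|T|\le r',\qquad\Pr\{T\ne0\}\le(2L-1)^dp\le\tfrac12,\qquad\Pr\{T\ge r_1\}\ge c_1p.$$

Tilt the law of $T$ by $e^{sT}$. For some $s\in[0,r_1^{-1}\log(1/(c_1p_0))]$, the tilted probability of $T=0$ equals $1/2$. Tilting does not decrease $\Pr\{T\ge r_1\mid T\ne0\}$. So the tilted variance is at least
$$c_2=\frac{c_1r_1^2}{4(2L-1)^d}.$$

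Suppose that the tilted Laplace transform has no zero in $|z|\le R$. Its logarithm vanishes at zero and has real part at most $r'R$ on this disc. Carathéodory's inequality bounds its second derivative at zero by $4r'/R$, so $R\le4r'/c_2$. (This link between variance and zeros is also used in [12].) Thus $1+G_\theta(ze)$ vanishes at some $z$ within $5r'/c_2$ of $s$. This distance does not depend on $p_0$, so $(ze,0,0)\in\mathcal Z$ for small $p_0$.

For the second claim, write $G,g$ for the functions of $\theta$, and $G_0,g_0$ for those of $\theta_0$. Suppose that $\Phi_{\theta_0}$ vanishes at all zeros of $\Phi_\theta$ in $\mathcal Z$. The functions $G$ and $g$ are nonconstant, so $G$ is an open map. We can therefore perturb $z,w$ and adjust $t$ to find a zero in $\mathcal Z$ with $g'(z)g'(w)\neq0$.

Near this point the zero set is a graph $z=z(t,w)$. Differentiating both equations along the graph gives
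$$\nabla G_0(t)=k\,\nabla G(t),\qquad g_0'(w)=k\,g'(w),\qquad k=g_0'(z)/g'(z).$$
By the second equation, $k$ does not depend on $t$. Fix $w$. Analytic continuation and $G(0)=G_0(0)=0$ give $G_0=kG$, and hence $g_0=kg$. Evaluating (B.1) at a common zero gives $k=1$. □

From now on constants may depend on $p_0$, but not on $N$, $\sigma$ or $b$.

**Lemma B.2.** *If $\varphi_i$ is a function of $(u_\theta)_{i+\Omega}$ with $|\varphi_i|\le m_i$, then $\operatorname{Var}\sum_i\varphi_i\le C\sum_im_i^2$.*

*Proof.* We use the standard construction of the sequential rule [13]. Give each pixel an independent exponential clock and an independent signal. Inspect the pixels with clock at most $\gamma D^{-d}$, in increasing order of their clocks. This gives the law of $u_\theta$, since later proposals at the same pixel are always rejected.

Resample the variables at a pixel $v$. The decision at another pixel can change only if that pixel ends a path $v,v_1,\dots,v_k$ with steps shorter than $D$ and increasing clocks along $v_1,\dots,v_k$. A path of length $k$ exists with probability at most $(2D)^{dk}/k!$. If the longest one has length $k$, only the $\varphi_i$ within distance $C(k+1)$ of $v$ change. The Efron–Stein inequality [15] and the Cauchy–Schwarz inequality give
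$$\operatorname{Var}\sum_i\varphi_i\le C\sum_{k\ge0}\frac{(2D)^{dk}}{k!}(k+1)^{2d}\sum_im_i^2.\qquad\square$$

**The confidence set.** For each $\theta\in\Theta$, choose a maximal $(1/\log N)$-separated set of zeros of $\Phi_\theta$ in $\mathcal Z$. Pair each chosen zero $\zeta$ with each integer $h\in[0,3\log N]$. The number of pairs is at most some $J=(\log N)^{O(1)}$, uniformly in $\theta$. Put
$$Z_i=e^{\zeta\cdot y_{i+\Omega}-h},\qquad\psi_i=\frac{Z_i}{\max(1,|Z_i|)}.$$
Include $\theta$ in $\mathcal C(y)$ if all of its pairs satisfy
$$\Big|\sum_i\psi_i\Big|\le C_1\sum_i|\psi_i|^2+J. \tag{B.2}$$

**Validity.** Let $y=u_\theta+b$ with $b$ deterministic, and fix a pair. Put $m_i=\min(1,|e^{\zeta\cdot b_{i+\Omega}-h}|)$. The modulus of $e^{\zeta\cdot(u_\theta)_{i+\Omega}}$ lies in $[1/A,A]$ for a constant $A>1$. Therefore $m_i/A\le|\psi_i|\le Am_i$.

If $m_i\le1/A$, then $\psi_i=Z_i$, whose mean is a multiple of $\Phi_\theta(\zeta)=0$. Otherwise $|\mathbb E\psi_i|\le1\le A^2m_i^2$. By Lemma B.2 and Chebyshev's inequality, with probability at least $1-1/(20J)$,
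$$\Big|\sum_i\psi_i\Big|\le A^2\sum_im_i^2+\Big(CJ\sum_im_i^2\Big)^{1/2}\le C'\sum_im_i^2+J.$$
This implies (B.2) with $C_1=C'A^2$. A union bound over the pairs proves validity.

**Consistency.** Now let $y=u_{\theta_0}+\varepsilon$, and fix $\tau>0$. By Lemma B.1, Hurwitz's theorem and compactness, there is $c_3>0$ with the following property: every $\theta$ with $\operatorname{dist}(\theta,\theta_0)\ge\tau$ has a zero in $\mathcal Z$ at which $|\Phi_{\theta_0}|\ge4c_3$. For large $N$, each such $\theta$ therefore has a chosen zero at which $|\Phi_{\theta_0}|\ge3c_3$.

Let $\hat\Phi(\zeta)=N^{-1}\sum_ie^{\zeta\cdot(u_{\theta_0})_{i+\Omega}}$. By Lemma B.2 and equicontinuity, $\sup_{\mathcal Z}|\hat\Phi-\Phi_{\theta_0}|\le c_3$ with probability tending to one. Condition on such a $u_{\theta_0}$, and put
$$\Gamma=\sigma^2a^2/2,\qquad\Xi=Ne^{-(1+3\nu+\nu^2)\Gamma}.$$
By the choice of $\nu$ we have $\log N\ge(1+5\nu)\Gamma$, so $\Xi\ge N^{\nu/6}$.

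Take an $N^{-2}$-net of $\mathcal Z$, of size polynomial in $N$. At a net point $\zeta$ use
$$h=\big\lceil\sigma^2\|\operatorname{Re}\zeta\|^2/2+(1+3\nu)\Gamma\big\rceil\le3\log N.$$
Gaussian integration gives
$$\Big|\sum_i\mathbb EZ_i\Big|\ge e^{-1}|\hat\Phi(\zeta)|\,\Xi,\qquad\sum_i\mathbb E|Z_i|^{1+\nu}\le CNe^{-(1+\nu)(1+2\nu)\Gamma}=C\,\Xi\,e^{-\nu^2\Gamma}=o(\Xi).$$
Both $|\psi_i-Z_i|$ and $|\psi_i|^2$ are at most $|Z_i|^{1+\nu}$.

The $\psi_i$ are bounded by one, and they split into a bounded number of classes of independent variables. By Bernstein's inequality, $\sum\psi_i$ and $\sum|\psi_i|^2$ are within $\Xi^{2/3}$ of their means, except with probability $Ce^{-c\,\Xi^{1/3}}$. Hence, with probability tending to one, every net point satisfies
$$\Big|\sum_i\psi_i\Big|\ge\big(e^{-1}|\hat\Phi(\zeta)|-o(1)\big)\Xi,\qquad\sum_i|\psi_i|^2=o(\Xi). \tag{B.3}$$

Since $\sigma^2=O(\log N)$, we also have $\max_i|y_i|\le\sqrt N$ with probability tending to one. On that event each $\psi_i$ is $C\sqrt N$-Lipschitz in $\zeta$, for fixed $h$. So (B.3) extends to every $\zeta\in\mathcal Z$, with the value of $h$ of the nearest net point.

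Every $\theta$ with $\operatorname{dist}(\theta,\theta_0)\ge\tau$ has a chosen zero at which $|\hat\Phi|\ge2c_3$. There (B.3) contradicts (B.2), because $J=o(\Xi)$. All such $\theta$ are therefore excluded simultaneously. □
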